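# UNIFORM ERROR BOUNDS FOR LOGSPLINE MODELS WITH ARBITRARY KNOTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stone (1988) bounded the uniform bias of a logspline model by a multiple of the best spline approximation error of the log-density. He assumed equicontinuous log-densities and a bounded global mesh ratio. We prove this bound for all knot sequences. Equicontinuity is weakened to boundedness and small oscillation on each of a bounded number of intervals. Boundedness alone is not enough for arbitrary knots and orders at least two. It is enough under Stone's mesh and design conditions, also for response models. For response models we remove the mesh ratios as well, provided that the design is stable and the log-density varies little in the input variable over the support of each input B-spline.

## 1. INTRODUCTION

The knots of a logspline model are often adapted to the density, and they can then be very unevenly spaced. The large-sample theory of these models (Stone, 1990, 1991), on the other hand, rests on two uniform bounds of Stone (1988) that require nearly even spacing. Here we study the same bounds by means of a nonlinear maximum principle that holds for all knot sequences.

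Let $\mathcal I=[0,1]$. Let $\mathcal S$ be a space of splines of order $q\ge1$ on $\mathcal I$, with arbitrary and possibly multiple knots, and let $B_1,\dots,B_K$ be its B-spline basis. Given a density $f$ on $\mathcal I$ with bounded logarithm, let $Q_{\mathcal S}f$ maximize $\int f\log p$ among densities $p$ with $\log p\in\mathcal S$. Set $\delta_{\mathcal S}(f)=\inf_{s\in\mathcal S}\|\log f-s\|_\infty$. Stone (1988) proved that

$$\|\log f-\log Q_{\mathcal S}f\|_\infty\le M\delta_{\mathcal S}(f)\tag{1}$$

when $\log f$ ranges over an equicontinuous family. His constant depends on the family, on $q$, and on a bound for the global mesh ratio $\max_{k,l}\int B_k/\int B_l$.

In Section 5 we specify a number $\varepsilon_q>0$ that depends only on $q$. Let $\mathcal F(N,L)$ consist of the densities $f$ such that $\|\log f\|_\infty\le L$ and, for some points $0=y_0<\dots<y_N=1$, the oscillation of $\log f$ on each $(y_{i-1},y_i)$ is at most $\varepsilon_q$. The points may depend on $f$. Any family of densities whose logarithms are equicontinuous, or have uniformly bounded variation, lies in some $\mathcal F(N,L)$.

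**THEOREM 1.** *There is a constant $M$, depending only on $q$, $N$ and $L$, such that (1) holds for every knot sequence and every $f\in\mathcal F(N,L)$. Moreover,*

$$\|\log Q_{\mathcal S}f-\log Q_{\mathcal S}g\|_\infty\le M\|\log f-\log g\|_\infty,\qquad f,g\in\mathcal F(N,L).\tag{2}$$

For example, let $f(y)\propto\exp(y^\alpha)$ with $0<\alpha<1$. With a bounded mesh ratio, the bias is of order $K^{-\alpha}$. With the graded breakpoints $(k/K)^{q/\alpha}$, Theorem 1 shows that it is $O(K^{-q})$.

The dependence on $N$ cannot be removed.

**THEOREM 2.** *For each $q\ge2$ there is an $L$ such that no constant $M$ satisfies (1) for all knot sequences and all continuous densities with $\|\log f\|_\infty\le L$.*

We turn to response models. Let $f(y\mid x)$, $x,y\in\mathcal I$, be a conditional density with bounded logarithm. Let $\mathcal H$ be a spline space on $\mathcal I$ with B-spline basis $H_1,\dots,H_J$, whose members are determined by their values at design points $x_1,\dots,x_n$. Put $\mathcal T=\mathcal H\otimes\mathcal S$. Among conditional densities $p=\exp(t(x,y)-c(x))$ with $t\in\mathcal T$, let $Q_{\mathcal T}f$ maximize $\sum_i\int f(y\mid x_i)\log p(y\mid x_i)\,dy$. Set $\delta_{\mathcal T}(f)=\inf_{t\in\mathcal T}\|\log f-t\|_\infty$. Stone's second bound is

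$$\|\log f-\log Q_{\mathcal T}f\|_\infty\le M\delta_{\mathcal T}(f).\tag{3}$$

He obtained it for equicontinuous families, assuming that for all $j$, $k$ and all nonzero $h\in\mathcal H$,

$$K\int B_k,\qquad J\int H_j,\qquad \frac{\sum_ih^2(x_i)}{n\int h^2}\qquad\text{lie in }[M_1^{-1},M_1].\tag{4}$$

**THEOREM 3.** *Under (4), inequality (3) holds whenever $\|\log f\|_\infty\le L$, with $M$ depending only on $L$, $M_1$ and the orders of $\mathcal H$ and $\mathcal S$.*

The case $J=n=1$ is (1). Thus, for uniformly bounded log-densities, either of Stone's two hypotheses for (1) can be dropped, but for $q\ge2$ not both.

To dispense with (4), let $G$ be the matrix with entries $G_{jl}=\sum_iH_j(x_i)H_l(x_i)/\sum_iH_j(x_i)$.

**THEOREM 4.** *There are positive constants $\eta$ and $M$, depending only on $q$, $N$, $L$ and $M_2$, such that (3) holds for arbitrary knots in both variables, provided that $\|G^{-1}\|_\infty\le M_2$, that $f(\cdot\mid x)\in\mathcal F(N,L)$ for every $x$, and that*

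$$\|\log f(\cdot\mid x)-\log f(\cdot\mid x')\|_\infty\le\eta\quad\text{whenever }H_j(x)H_j(x')>0\text{ for some }j.\tag{5}$$

The conditions on $\mathcal H$ in (4) imply a bound on $\|G^{-1}\|_\infty$. For an equicontinuous family, (5) holds once the supports of the $H_j$ are shorter than a threshold that does not depend on the knots of $\mathcal S$. We do not know whether (5) can be omitted for such families.

Inequality (1) has continued to be used in its original form, as in Kotsiopoulos, Miroshnikov and Conlon (2017). The related work of Barron and Sheu (1991), Huang (2003) and Cattaneo, Feng and Shigida (2024) also concerns uniform or quasi-uniform partitions.

The closest results for arbitrary knots are linear. Shadrin (2001) removed the mesh ratio from the bound of de Boor (1976a) for the least squares projection, and von Golitschek (2014) shortened the proof. Keryan and Passenbrunner (2020, Corollary 3.1) allowed a continuous positive weight. By linearization, their result would give (1) for an equicontinuous family when $\delta_{\mathcal S}(f)$ is sufficiently small. Theorem 1 requires neither continuity nor smallness.

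From Shadrin's proof we take the idea of a spline whose $(q-1)$-fold primitive vanishes at the knots, so that its B-spline moments alternate in sign. Combining such a spline with total positivity is an idea of de Boor. We construct local, nonlinear versions of this spline with a prescribed amplitude profile. Gaussian smoothing, Ostrogradsky's first integral, logarithmic cutoffs and slowly varying weights, all used below, are standard devices.

## 2. PRELIMINARY INEQUALITIES

Write $\tau_1\le\dots\le\tau_{K+q}$ for the knots, where $0$ and $1$ have multiplicity $q$ and no knot has larger multiplicity. The support $\Delta_k=[\tau_k,\tau_{k+q}]$ of $B_k$ has length $\kappa_k=q\int B_k$. For $s\in\mathcal S$, write $s=\sum_ks_kB_k$, and put $s_k=0$ when $k$ is outside $\{1,\dots,K\}$. Set

$$\|s\|_*=\max_k|s_k|,\qquad \mu_k(g)=\int gB_k\Big/\int B_k .$$

The letter $C$ denotes positive constants that depend only on the parameters allowed in the statement being proved.

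The spline $s^*=\log Q_{\mathcal S}f$ minimizes the strictly convex and coercive functional $\Gamma(s)=\int(e^s-fs)$ on $\mathcal S$. It is therefore the only solution in $\mathcal S$ of

$$\mu_k(e^{s})=\mu_k(f),\qquad 1\le k\le K.\tag{6}$$

Normalizing the exponential of a best approximation gives a logspline density $\bar f$ with $\|\log f-\log\bar f\|_\infty\le2\delta_{\mathcal S}(f)$. The same holds for response models.

By de Boor (1976b), there are a constant $D=D(q)$ and functions $\ell_k$ supported in $\Delta_k$ such that $|\ell_k|\le D/\kappa_k$ and $\int\ell_ks=s_k$ for $s\in\mathcal S$. Hence

$$|s_k|\le D\kappa_k^{-1}\int_{\Delta_k}|s|,\qquad \|s\|_\infty\le\|s\|_*\le D\|s\|_\infty.\tag{7}$$

Call a matrix totally positive if all its minors are nonnegative. We use four facts from Karlin (1968).

(a) B-spline collocation matrices are totally positive.

(b) If two systems of functions have totally positive collocation matrices, then the matrix of their inner products with respect to a positive measure is totally positive.

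(c) Multiplication by a totally positive matrix does not increase the number of sign changes of a vector.

(d) Let $g$ be bounded, piecewise continuous and not almost everywhere zero. The convolution of $g$ with a normal density has no more real zeros, counted with multiplicity, than $g$ has sign changes.

**LEMMA 1.** *Let $F$ be a $C^1$ map between finite-dimensional normed spaces, and let $T$ be an invertible linear map with $\|T^{-1}\|\le C_0$. Suppose that $\|F'-T\|\le1/(2C_0)$ on the closed ball of radius $r$ about $u_0$. Then $\|u-v\|\le2C_0\|F(u)-F(v)\|$ on this ball, and its image contains the ball of radius $r/(2C_0)$ about $F(u_0)$.*

PROOF. The map $u\mapsto u-T^{-1}(F(u)-z)$ has Lipschitz constant at most $1/2$ on the ball. It sends the ball into itself if $\|z-F(u_0)\|\le r/(2C_0)$. ∎

## 3. A MAXIMUM PRINCIPLE

In this section $\psi(z)$ is either $z$ or $e^z-1$, and $\Psi(z)=\int_0^z\psi$.

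For the next two lemmas, let $m=q-1\ge1$ and $d\ge2$, and take simple knots $\tau_1<\dots<\tau_{d+m}$ on the real line. For $1\le l\le d$, let $A_l$ be the B-spline of order $m$ with knots $\tau_l,\dots,\tau_{l+m}$ and integral one. Put $T_l(y)=\int_{-\infty}^yA_l$, so that $B_k=T_k-T_{k+1}$ for $1\le k<d$.

**LEMMA 2.** *Let $a_0,\dots,a_d>0$ and $\iota=\pm1$. There are a spline $\phi=c+\sum_lb_lT_l$ and points $z_1<\dots<z_d$, with $z_l\in(\tau_l,\tau_{l+m})$, having the following properties. Here $a(y)=a_j$ for $z_j\le y<z_{j+1}$, with $z_0=-\infty$ and $z_{d+1}=\infty$.*

(i) *$\Psi(\phi)\le a$ on $\mathbf R$, with equality at $\pm\infty$. The signs of $\phi(-\infty)$ and $\phi(\infty)$ are $\iota$ and $\iota(-1)^d$.*

(ii) *There is a $\sigma\in C^m(\mathbf R)$ with $\sigma^{(m)}=\psi(\phi)/a$ that has sign $\iota(-1)^{m+j}$ on $(\tau_j,\tau_{j+1})$ and satisfies, away from the knots,*

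$$\frac{\Psi(\phi)}a+\sum_{r=1}^m(-1)^r\phi^{(r)}\sigma^{(m-r)}=1.\tag{8}$$

PROOF. Let $c$ be the number of sign $\iota$ with $\Psi(c)=a_0$.

*Step 1: a smoothed problem.* In the first three steps, replace $A_l$ and $T_l$ by their convolutions with a fixed centered normal density. Let $U$ be the span of the $A_l$.

By (a), (c) and (d), a nontrivial combination of $A_1,\dots,A_k$ has at most $k-1$ zeros, counted with multiplicity. Consequently, given fewer than $d$ points, some member of $U$ changes sign at those points and vanishes nowhere else. So a bounded piecewise continuous function that is orthogonal to $U$, and not almost everywhere zero, has at least $d$ sign changes.

By Rolle's theorem, $\phi=c+\sum b_lT_l$ has at most $d$ zeros, counted with multiplicity. Let $\Omega$ be the open set of vectors $b$ for which $\phi$ has $d$ sign changes $z_1<\dots<z_d$. These zeros are simple and depend smoothly on $b$. For $0\le\lambda\le1$, set

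$$\psi_j(z)=(1-\lambda)z+\lambda\psi(z)/a_j,\qquad\Psi_j(z)=\int_0^z\psi_j .$$

For $b\in\Omega$, define $g=\psi_j(\phi)$ and $E=\Psi_j(\phi)$ between $z_j$ and $z_{j+1}$. Both functions vanish at the $z_j$. Thus $g$ is continuous and $E'=g\phi'$ everywhere. We shall solve

$$\int gA_l=0,\qquad1\le l\le d.\tag{9}$$

*Step 2: every solution satisfies $E\le\Psi_0(c)$.* Since $\phi'\in U$, (9) gives $E(\infty)=E(-\infty)=\Psi_0(c)$. Suppose that $E$ has a larger maximum, attained at $\xi$. Then $g(\xi)\ne0$, so $\phi'(\xi)=0$.

The function $\phi'$ has exactly $d-1$ zeros, all simple. Choose $u\in U$ that vanishes at the $d-2$ zeros other than $\xi$ and has $u(\xi)=\phi''(\xi)$. Then $v=u/\phi'$ extends smoothly to $\mathbf R\setminus\{\xi\}$, and $v(y)\sim1/(y-\xi)$ near $\xi$.

For each real $w$, the nonzero function $u-w\phi'\in U$ has at most one zero beyond the $d-2$ prescribed ones, counting multiplicity. Hence $v$ is one-to-one on $\mathbf R\setminus\{\xi\}$. It therefore decreases to $-\infty$ on the left of $\xi$ and decreases from $+\infty$ on the right. The two ranges are disjoint, so $v(\pm\infty)$ are finite and $v(-\infty)\le v(\infty)$.

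Since $E-E(\xi)=O((y-\xi)^2)$, integration by parts gives

$$0=\int gu=\int E'v=\big(\Psi_0(c)-E(\xi)\big)\big(v(\infty)-v(-\infty)\big)-\int\big(E-E(\xi)\big)v'<0,$$

a contradiction.

*Step 3: existence.* Because $g$ vanishes at the moving points $z_j$, the Jacobian of (9) with respect to $b$ has entries $\int\rho T_kA_l$, where $\rho=\psi_j'(\phi)>0$ on $(z_j,z_{j+1})$. Suppose it were singular. Then $\rho w$ would be orthogonal to $U$ for a nonzero combination $w$ of the $T_k$, so $w$ would have $d$ sign changes. As $w(-\infty)=0$, the function $w'\in U$ would have $d$ zeros, which is impossible.

At $\lambda=0$ we have $g=\phi$, and (9) is a linear system, nonsingular by the same argument. Its solution lies in $\Omega$ by Step 1. The set of $\lambda$ for which (9) has a solution in $\Omega$ is relatively open, by the implicit function theorem.

This set is also closed. Indeed, Step 2 bounds $\phi$, and hence $b$, uniformly in $\lambda$. From a sequence of solutions, extract a subsequence along which $b$ converges and the $z_j$ converge in $[-\infty,\infty]$. The limit of $g$ is orthogonal to $U$ and has the sign of the limit of $\phi$. Therefore the limit of $b$ lies in $\Omega$, and it solves (9) by continuity. Thus there is a solution at $\lambda=1$, and it has $E\le1=E(\pm\infty)$.

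*Step 4: removal of the smoothing.* Let the variance of the normal density tend to zero. The smoothed $T_l$ converge uniformly and the smoothed $A_l$ converge in $L_1$. The vectors $b$ remain bounded, since $\phi$ does and the limiting $T_l$ are linearly independent. Along a subsequence, $\phi$ converges uniformly and the $z_j$ converge. Their limits lie in $(\tau_1,\tau_{d+m})$, because the limiting $\phi$ is a nonzero constant on each of the two remaining half-lines.

We obtain a spline $\phi$ satisfying (i), with zeros $z_1\le\dots\le z_d$ and no sign changes elsewhere. The function $g=\psi(\phi)/a$ is continuous and satisfies (9), and $E=\Psi(\phi)/a$ is a primitive of $g\phi'$.

Let $\sigma$ be the $m$-fold primitive of $g$ that vanishes at $\tau_1,\dots,\tau_m$. Peano's formula for divided differences gives $m!\,[\tau_l,\dots,\tau_{l+m}]\sigma=\int gA_l=0$. So $\sigma$ vanishes at all the knots.

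Between knots, the derivative of the sum in (8) telescopes to $-\phi'\sigma^{(m)}=-E'$. At a knot only $\phi^{(m)}$ can jump, and it is multiplied by $\sigma$, which vanishes there. The left side of (8) is therefore constant, and it equals one to the left of $\tau_1$.

By (8), $\phi$ vanishes identically on no interval. Hence $g$ has finitely many zeros, and so do $\sigma,\dots,\sigma^{(m-1)}$. Starting from the $d+m$ zeros of $\sigma$ at the knots, $m$ applications of Rolle's theorem produce $d$ distinct sign changes of $g$, the $l$th lying in $(\tau_l,\tau_{l+m})$. These must be the $z_l$.

If $\sigma$ had another zero, or kept its sign at a knot, then $\sigma'$ would have one more sign change and $g$ would have $d+1$. So $\sigma$ vanishes only at the knots and changes sign at each. Its sign near $-\infty$ is $\iota(-1)^m$, which proves (ii). ∎

**LEMMA 3.** *For $0<\alpha\le\bar a$ there are positive numbers $c_0=c_0(q,\alpha)$ and $\eta=\eta(q,\alpha,\bar a)$ with the following property. If $\alpha\le a_j\le\bar a$ and $|\log(a_{j+1}/a_j)|\le\eta$ for all $j$, then the spline of Lemma 2 satisfies, for $1\le k<d$,*

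$$\iota(-1)^k\mu_k(\psi(\phi))\ge c_0,\qquad\Psi(\phi)\le e\,a_k\ \text{ on }\Delta_k.\tag{10}$$

It is essential below that $c_0$ does not depend on $\bar a$.

PROOF. Take $\eta\le1/q$. By the location of the $z_l$, only values $a_j$ with $|j-k|<q$ occur on $\Delta_k$. Thus $\omega=a_k/a$ lies in $[e^{-q\eta},e^{q\eta}]$ there, which gives the second assertion.

Let $[\tau_j,\tau_j+h]$ be a longest knot interval in $\Delta_k$, so that $h\ge\kappa_k/q$. For $0<x<1$, put $p(x)=\phi(\tau_j+hx)$ and $V(x)=a_kh^{-m}\sigma(\tau_j+hx)$, and regard $\omega$ as a function of $x$. Then $p$ is a polynomial of degree at most $m$, $e^{-1}\le\omega\le e$, and

$$V^{(m)}=\omega\psi(p),\qquad \omega\Psi(p)+\sum_{r=1}^m(-1)^rp^{(r)}V^{(m-r)}\ge\alpha.\tag{11}$$

We claim that these properties force $\int_0^1|V|\ge c_1$ for some $c_1=c_1(q,\alpha)>0$. Otherwise, take a sequence of such triples $(p,V,\omega)$ with $\int|V|\to0$.

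If $p\not\to0$, then along a subsequence $p$ has a fixed sign and stays away from zero on a fixed subinterval, and so does $V^{(m)}$. This is impossible, because $\int V^{(m)}\chi=(-1)^m\int V\chi^{(m)}\to0$ for every smooth $\chi\ge0$ supported in that subinterval. Hence $p\to0$ and $V^{(m)}\to0$ uniformly. Since also $\int|V|\to0$, Taylor's formula shows that $V,\dots,V^{(m-1)}$ tend to zero uniformly. This contradicts (11) and proves the claim.

Let $\Sigma$ be a primitive of $\sigma$. By Peano's formula,

$$\mu_k(\omega\psi(\phi))=q!\,a_k\,[\tau_k,\dots,\tau_{k+q}]\Sigma .$$

The first divided differences $[\tau_i,\tau_{i+1}]\Sigma$ have signs $\iota(-1)^{m+i}$, and $a_k|[\tau_j,\tau_{j+1}]\Sigma|\ge c_1h^m$. Each of the remaining $m$ steps of the divided difference recurrence subtracts numbers of opposite sign and divides by at most $\kappa_k$. Therefore

$$\iota(-1)^k\mu_k(\omega\psi(\phi))\ge q!\,c_1q^{-m}=:2c_0 .$$

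Finally, $\Psi(\phi)\le\bar a$ bounds $|\psi(\phi)|$. So $|(\omega-1)\psi(\phi)|\le c_0$ on $\Delta_k$ when $\eta$ is small enough. ∎

We return to arbitrary knots and $q\ge1$. A *run* is a set of consecutive indices in $\{1,\dots,K\}$. Its *border* consists of the $q-1$ integers just before it and the $q-1$ integers just after it.

**LEMMA 4.** *For each $\gamma>0$ there is a $c(q,\gamma)>0$ with the following property. Let $s\in\mathcal S$, and suppose that $|\mu_k(\psi(s))|\le c(q,\gamma)$ on a run $\Lambda$ and $|s_k|\le L$ on its border. Then $|s_k|\le C$ for all $k\in\Lambda$, and $|s_k|\le\gamma$ for all but at most $C$ of these indices, where $C=C(q,\gamma,L)$.*

PROOF. If $q=1$, then $\mu_k(\psi(s))=\psi(s_k)$ and the result is immediate. Let $q\ge2$. Choose $\alpha>0$ so that $\Psi(z)\le e\alpha$ implies $|z|\le\gamma/D$, and set $c(q,\gamma)=c_0(q,\alpha)/2$.

Extend the knot sequence in both directions. Perturb it to be strictly increasing, keeping the coefficients $s_k$ and taking integrals over $\mathbf R$. The B-splines converge boundedly and almost everywhere as the perturbation tends to zero. So we may assume that the knots are simple and that $|\mu_k(\psi(s))|<c_0$ on $\Lambda$.

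Relabel so that $\Lambda=\{1,\dots,d-1\}$. Fix $\bar a>\max\{\alpha,\Psi(L),\Psi(-L)\}$, and apply Lemmas 2 and 3 with

$$a_j=\max\{\alpha,\ \bar a\,e^{-\eta\min(j,d-j)}\}.$$

On $[\tau_1,\tau_{d+m}]$, only the B-splines indexed by $\Lambda$ and its border are nonzero. Since $T_l=\sum_{k\ge l}B_k$, the coefficient $\phi_k$ equals $\phi(-\infty)$ for $k\le0$ and $\phi(\infty)$ for $k\ge d$. By the choice of $\bar a$, the coefficients of $w=\phi-s$ have sign $\iota$ throughout the left border and sign $\iota(-1)^d$ throughout the right border.

Write $\psi(\phi)-\psi(s)=\rho w$ with $\rho>0$. By (10), the sequence

$$w(\tau_1),\quad\int\rho wB_1,\quad\dots,\quad\int\rho wB_{d-1},\quad w(\tau_{d+m})$$

has $d$ sign changes.

This sequence is obtained from the coefficients of $w$ by a totally positive matrix. To see this, use (b) with the measure $\rho\,dy$ plus unit masses at the two endpoints. One system consists of the B-splines. The other is $1_{\{\tau_1\}},B_1,\dots,B_{d-1},1_{\{\tau_{d+m}\}}$, which inherits (a) because $B_1,\dots,B_{d-1}$ vanish at both endpoints.

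By (c), the coefficients of $w$ have at least $d$ sign changes. None occurs within either border, so

$$\iota(-1)^k(\phi_k-s_k)>0,\qquad k\in\Lambda.$$

Thus $s_k$ lies between the two values of $\phi_k$ corresponding to $\iota=\pm1$. By (7) and (10), these values are bounded in terms of $q$ and $\bar a$, and they have modulus at most $\gamma$ when $a_k=\alpha$. The latter holds whenever $\min(k,d-k)\ge\eta^{-1}\log(\bar a/\alpha)$. ∎

## 4. THE INVERSE GRAM MATRIX

For $\psi(z)=z$, Lemma 4 and homogeneity give a constant $C_q$ such that, for every run $\Lambda$ with border $\partial\Lambda$,

$$\max_{k\in\Lambda}|s_k|\le C_q\Big(\max_{k\in\Lambda}|\mu_k(s)|+\max_{k\in\partial\Lambda}|s_k|\Big).\tag{12}$$

The case $\Lambda=\{1,\dots,K\}$ is Shadrin's theorem. Fix $\gamma_q>0$ with $C_q(e^{2\gamma_q}-1)\le1/2$.

**LEMMA 5.** *Suppose that $\|\log\rho\|_\infty\le L$ and that, for all but at most $R$ indices $k$, the oscillation of $\log\rho$ on the interior of $\Delta_k$ is at most $2\gamma_q$. Then, with $C=C(q,L,R)$,*

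$$\|s\|_*\le C\max_k|\mu_k(\rho s)|,\qquad s\in\mathcal S.\tag{13}$$

PROOF. Let $\mathcal E$ consist of the indices within distance $q$ of an excluded index. It has at most $(2q+1)R$ members. Every border index of a maximal run outside $\mathcal E$ is either in $\mathcal E$ or outside $\{1,\dots,K\}$.

For $k\notin\mathcal E$ and $u\in\mathcal S$, comparing $\rho$ with one of its values on $\Delta_k$ gives

$$|\mu_k(u)|\le e^L|\mu_k(\rho u)|+(e^{2\gamma_q}-1)\|u\|_*.$$

Hence, by (12),

$$\|u\|_*\le C\Big(\max_{k\notin\mathcal E}|\mu_k(\rho u)|+\max_{k\in\mathcal E}|u_k|\Big).\tag{14}$$

Suppose that $|\mu_k(\rho s)|\le1$ for all $k$. List $\mathcal E$ as $k_1,k_2,\dots$ in order of nonincreasing $\kappa_k$. By (14), it suffices to bound each $s_{k_r}$, and we do so by induction on $r$.

Define $\tilde s\in\mathcal S$ by requiring that $\tilde s_{k_j}=s_{k_j}$ for $j<r$, that $\tilde s_{k_j}=0$ for $j\ge r$, and that $\mu_k(\rho\tilde s)=\mu_k(\rho s)$ for $k\notin\mathcal E$. This is possible because Gram matrices are positive definite. The induction hypothesis and (14) give $\|\tilde s\|_*\le C$.

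Put $v=s-\tilde s$ and $\kappa=\kappa_{k_r}$. By (7), $|v_k|\le D\kappa_k^{-1/2}\|v\|_2$. Therefore

$$e^{-L}\|v\|_2^2\le\sum_{j\ge r}v_{k_j}\int\rho vB_{k_j}\le C\sum_{j\ge r}\kappa_{k_j}|v_{k_j}|\le C\kappa^{1/2}\|v\|_2 .$$

It follows that $|s_{k_r}|=|v_{k_r}|\le D\kappa^{-1/2}\|v\|_2\le C$. ∎

## 5. LOGSPLINE MODELS

We now prove Theorems 1 and 2. Take $\psi(z)=e^z-1$, so that $\Psi(z)=e^z-1-z$, and define

$$\varepsilon_q=\log\big(1+c(q,\gamma_q)\big).$$

**LEMMA 6.** *If $f\in\mathcal F(N,L)$, then $\|\log Q_{\mathcal S}f\|_*\le C$, and (13) holds with $\rho=Q_{\mathcal S}f$. Both constants depend only on $q$, $N$ and $L$.*

PROOF. Let $\mathcal E$ be the set of $k$ such that $\Delta_k$ contains one of $y_1,\dots,y_{N-1}$. Each of these points contributes a run of between $q$ and $2q$ indices. So $\mathcal E$ has at most $2qN$ members, and there are at most $N$ maximal runs $\Lambda$ outside it. Their border indices are in $\mathcal E$ or outside $\{1,\dots,K\}$.

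The supports belonging to one such run lie in a single $[y_{i-1},y_i]$. Let $b_\Lambda$ be a value of $\log f$ in the interior of that interval. If $s$ satisfies (6) for $k\in\Lambda$, then

$$|\mu_k(\psi(s-b_\Lambda))|=|\mu_k(fe^{-b_\Lambda}-1)|\le c(q,\gamma_q),\qquad k\in\Lambda.$$

Applying Lemma 4 to $s-b_\Lambda$ yields the following statement.

(P) *If $s$ satisfies (6) for $k\notin\mathcal E$ and $|s_k|\le L'$ on $\mathcal E$, then $\|s\|_*\le C'$. In each run $\Lambda$, all but at most $C'$ coefficients are within $\gamma_q$ of $b_\Lambda$. Here $C'=C'(q,L,L')$.*

Suppose we know that $s^*=\log Q_{\mathcal S}f$ has bounded coefficients on $\mathcal E$. Then (P) bounds $s^*$. It also shows that $s^*$ has oscillation at most $2\gamma_q$ inside all but boundedly many $\Delta_k$, so Lemma 5 applies.

It remains to bound these coefficients. List $\mathcal E$ as $k_1,k_2,\dots$ in order of nonincreasing $\kappa_k$, and assume that $|s^*_{k_j}|\le C$ for $j<r$. Let $\tilde s$ minimize $\Gamma$ subject to $\tilde s_{k_j}=s^*_{k_j}$ for $j<r$ and $\tilde s_{k_j}=0$ for $j\ge r$. Then $\tilde s$ satisfies (6) for $k\notin\mathcal E$, so $\|\tilde s\|_*\le C$ by (P).

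Put $\tilde f=e^{\tilde s}$, $\zeta=f-\tilde f$, $u=s^*-\tilde s$ and $\kappa=\kappa_{k_r}$. The inequality $\Gamma(s^*)\le\Gamma(\tilde s)$ reads

$$\int\tilde f\,\Psi(u)\le\int\zeta u.\tag{15}$$

We shall replace $\zeta$ by a function whose $L_1$ norm is $O(\kappa)$. For $\eta>0$, set

$$\chi(y)=\max_{1\le i<N}\min\Big\{1,\ \Big(1-\eta\log\frac{|y-y_i|}{\kappa}\Big)_+\Big\}.$$

Then $\chi=1$ on $\Delta_{k_j}$ for $j\ge r$, and $\int\chi\le2Ne^{1/\eta}\kappa$. The function $\log|y|$ has bounded mean oscillation (John and Nirenberg, 1961), and $\chi$ is a 1-Lipschitz function of the quantities $\eta\log|y-y_i|$. Hence $\inf_b\int_{\Delta_k}|\chi-b|\le C\eta\kappa_k$. For $k\notin\mathcal E$ we have $\int\zeta B_k=0$, and so $|\int\chi\zeta B_k|\le C\eta\kappa_k$.

Define

$$g=\chi\zeta-\sum_{k\notin\mathcal E}\ell_k\int\chi\zeta B_k .$$

Then $\int gB_k=\int\zeta B_k$ for all $k$ except possibly $k_1,\dots,k_{r-1}$, and at those indices $u_k=0$. Thus $\int gu=\int\zeta u$.

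The sum in the definition of $g$ is bounded almost everywhere by $C\eta$, and its $L_1$ norm is at most $C\int\chi$. Also, $\tilde f+\chi\zeta\ge\min(f,\tilde f)$. We can therefore fix $\eta$ and $\theta\in(0,1/2]$, depending only on the constants already obtained, so that

$$g\ge-(1-\theta)\tilde f\ \text{ a.e.},\qquad\int g^2\le C\kappa .$$

For $w\ge-1$, the convex conjugate of $\Psi$ is $(1+w)\log(1+w)-w\le w^2$. So $zw\le\Psi(z)+w^2$ for all real $z$. Taking $w=g/((1-\theta)\tilde f)$ gives

$$gu\le(1-\theta)\tilde f\,\Psi(u)+2g^2/\tilde f .$$

Together with (15), this yields $\int\Psi(u)\le C\kappa$. Since $|z|\le1+\Psi(z)$, it follows from (7) that $|s^*_{k_r}|=|u_{k_r}|\le C$. The induction ends after at most $2qN$ steps. ∎

PROOF OF THEOREM 1. Let $F(s)=(\mu_k(e^s))_{k=1}^K$, with the maximum norm on the range. Its derivative $F'(s)u=(\mu_k(e^su))_k$ is Lipschitz on bounded sets, with constants independent of the knots. By Lemma 6, Lemma 1 applies at $s^*$ with $T=F'(s^*)$.

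Since (6) has a unique solution, there is a $\delta_0=\delta_0(q,N,L)>0$ such that

$$\|\log Q_{\mathcal S}f-\log Q_{\mathcal S}g\|_\infty\le C\|\log f-\log g\|_\infty$$

for $f\in\mathcal F(N,L)$ and every density $g$ with $\|\log f-\log g\|_\infty\le\delta_0$. For pairs in $\mathcal F(N,L)$ at a greater distance, (2) follows from the bound in Lemma 6.

If $2\delta_{\mathcal S}(f)\le\delta_0$, take $g=\bar f$. Since $Q_{\mathcal S}\bar f=\bar f$, this gives (1). Otherwise the left side of (1) is at most $L+C\le2(L+C)\delta_0^{-1}\delta_{\mathcal S}(f)$. ∎

PROOF OF THEOREM 2. Let $m=q-1$. Let $\pi_\lambda$ be the orthogonal polynomial of degree $m$ for the weight $xe^{\lambda x}$ on $[0,1]$, normalized by $\pi_\lambda(0)=1$. In terms of its zeros $\xi_j\in(0,1)$,

$$r(\lambda):=|\pi_\lambda(1)|=\prod_j(1-\xi_j)/\xi_j .$$

Rescale the weight at the endpoint where it concentrates, and use convergence of moments. As $\lambda\to-\infty$, the numbers $|\lambda|\xi_j$ converge to the Laguerre zeros for the weight $xe^{-x}$, so $r(\lambda)\to\infty$. As $\lambda\to\infty$, the numbers $\lambda(1-\xi_j)$ converge to the Laguerre zeros for $e^{-x}$, so $\lambda^mr(\lambda)$ has a positive limit. Fix $\lambda>0$ with $r(-\lambda)\ge2$, and then a positive integer $\nu$ with $2^\nu r(\nu\lambda)\ge2$. Put $L=\nu\lambda+1$.

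Divide $\mathcal I$, from left to right, into intervals $I_j$, $0\le j\le(\nu+1)R$, with lengths proportional to $h^j$. Give the interior knots multiplicity $m$. Let $f_0$ be the density whose logarithm is continuous, constant on $I_0$, and linear on each later interval, with the following increments: $-\lambda$ taken $\nu$ times, then $\nu\lambda$, this pattern being repeated $R$ times. Then $\log f_0\in\mathcal S$ and $\|\log f_0\|_\infty\le\nu\lambda$.

Let $P$ be the orthogonal projection onto $\mathcal S$ in $L_2(f_0)$, and let $u=P1_{I_0}$. In the local coordinate of each $I_j$, the B-splines are Bernstein polynomials. Divide the normal equation for $B_k$ by the length of the first interval in its support, and let $h\to0$.

The limiting system is nonsingular. It says that $u=1$ on $I_0$, and that on an interval with increment $\lambda'$ the function $u$ is $\pi_{\lambda'}$ times its value at the left endpoint. Therefore $\lim_{h\to0}|u(1)|\ge2^R$. The functional $g\mapsto Pg(1)$ is integration against a function, so its norm on continuous functions is at least $|u(1)|$.

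Now let $g$ be continuous with $\|g\|_\infty\le1$, and let $f_t\propto f_0e^{tg}$. For small $t$ we have $\|\log f_t\|_\infty\le L$ and $\delta_{\mathcal S}(f_t)\le|t|$. Differentiation of (6) gives

$$\log f_t-\log Q_{\mathcal S}f_t=t(g-Pg)+o(t).$$

So (1) would imply $|Pg(1)|\le M+1$, and hence $2^R\le M+1$ for every $R$. ∎

## 6. LOGSPLINE RESPONSE MODELS

Write $\delta=\delta_{\mathcal T}(f)$. Among the members of the model, $p=Q_{\mathcal T}f$ is characterized by

$$\sum_iH_j(x_i)\int B_k(y)\,[p(y\mid x_i)-f(y\mid x_i)]\,dy=0\quad\text{for all }j,k.\tag{16}$$

PROOF OF THEOREM 3. For a function $g$ on $\mathcal I\times\mathcal I$ and positive weights $w=(w_{jk})$, set

$$\langle g\rangle_{jk}=\frac{JK}n\sum_iH_j(x_i)\int B_k(y)g(x_i,y)\,dy,\qquad[g]_w=\sum_{j,k}w_{jk}\langle g\rangle_{jk}.$$

Thus $[g]_w$ integrates $g$ against $W=\sum w_{jk}H_jB_k$.

Under (4), we have $\langle1\rangle_{jk}\le C$, and the matrix $(\langle H_{j'}B_{k'}\rangle_{jk})$ is the Kronecker product of two symmetric band matrices with spectra in $[C^{-1},C]$ (Stone, 1988, Section 2). By Demko (1977), the entries of its inverse are bounded by $C\vartheta^{|j-j'|+|k-k'|}$, where $\vartheta<1$ depends only on $M_1$ and the orders.

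Fix $(j_0,k_0)$. For small $\eta>0$, we use the two weights

$$w'_{jk}=K^{-1}e^{-\eta|j-j_0|},\qquad w''_{jk}=e^{-\eta(|j-j_0|+|k-k_0|)}.$$

Constants that depend on $\eta$ are written $C_\eta$. Both weights have sum at most $C_\eta$. For $w'$, the function $W$ does not depend on $y$. If $a\ge0$ depends on $x$ alone, then $[a]_{w''}\le C_\eta[a]_{w'}$.

Let $u=\sum u_{jk}H_jB_k$, and let $w$ be either weight. When $e^\eta\le\vartheta^{-1/2}$, the decay of the inverse matrix and the Schwarz inequality give

$$\sum w_{jk}|u_{jk}|^r\le C\,[\,|u|^r]_w,\qquad r=1,2.\tag{17}$$

Since $|W-w_{jk}|\le C\eta w_{jk}$ wherever $H_jB_k\ne0$, we also have

$$[gu]_w\le\sum w_{jk}|u_{jk}|\Big(|\langle g\rangle_{jk}|+C\eta\langle|g|\rangle_{jk}\Big).\tag{18}$$

*Boundedness of $\log p$.* Write $\log p=t-c(x)$ with $t\in\mathcal T$ and $\int t\,dy=0$. Then $c\ge0$ by Jensen's inequality. Since $c=-\int\log p\,dy$,

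$$c\le\int|\log p|\,dy,\qquad\int|t|\,dy\le2\int|\log p|\,dy.$$

By (16), $\langle p-f\rangle_{jk}=0$ and $\langle|p-f|\rangle_{jk}\le2\langle f\rangle_{jk}\le C$. Hence (17) and (18) give

$$[(p-f)t]_w\le C\eta\,[\,|t|\,]_w.\tag{19}$$

The bound on $\log f$ implies $(p-f)\log p\ge C^{-1}|\log p|-C$. For $w=w'$, the left side of (19) equals $[(p-f)\log p]_{w'}$, because $\int(p-f)\,dy=0$. For small $\eta$ we conclude that $[\,|\log p|\,]_{w'}\le C_\eta$, and therefore $[c]_{w''}\le C_\eta$.

Since $c\ge0$, we also have $(p-f)t\ge C^{-1}|t|-C(1+c)$. Now (19) with $w=w''$ gives $[\,|t|\,]_{w''}\le C_\eta$, so $|t_{j_0k_0}|\le C_\eta$ by (17). As $(j_0,k_0)$ is arbitrary, fixing $\eta$ gives $\|\log p\|_\infty\le C$.

*The error bound.* Choose $\bar p$ in the model with $\|\log f-\log\bar p\|_\infty\le2\delta\le2L$. Write

$$v=\log p-\log\bar p=u-a(x),\qquad u\in\mathcal T,\quad\int u\,dy=0.$$

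Then $p-\bar p=\rho v$ with $C^{-1}\le\rho\le C$, and (16) gives $|\langle\rho v\rangle_{jk}|\le C\delta$. We now choose $\eta$ afresh. By (17), (18) and the Schwarz inequality,

$$[\rho vu]_w\le[u^2]_w^{1/2}\Big(C_\eta\delta+C\eta\,[v^2]_w^{1/2}\Big).\tag{20}$$

For $w=w'$, the left side equals $[\rho v^2]_{w'}$, because $\int\rho v\,dy=0$. Also $[v^2]_{w'}=[u^2]_{w'}+[a^2]_{w'}$. Thus for small $\eta$ we get $[v^2]_{w'}\le C_\eta\delta^2$, and hence $[a^2]_{w''}\le C_\eta\delta^2$.

For $w=w''$, use $\rho vu\ge C^{-1}u^2-C|au|$ and $|v|\le|u|+|a|$ in (20). This gives $[u^2]_{w''}\le C_\eta\delta^2$, so $|u_{j_0k_0}|\le C_\eta\delta$ by (17). Fixing $\eta$, we have $\|u\|_\infty\le C\delta$. Finally, $a=\log\int e^u\bar p\,dy$, so $|a|\le\|u\|_\infty$. Inequality (3) follows. ∎

PROOF OF THEOREM 4. Consider the two $(K-1)$-dimensional spaces

$$X=\Big\{s\in\mathcal S:\int s=0\Big\},\qquad Y=\Big\{z\in\mathbf R^K:\sum_k\kappa_kz_k=0\Big\},$$

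each with the supremum norm. For $s\in X$, let $p_s=e^s/\int e^s$ and $\Phi(s)=(\mu_k(p_s)-1)_k\in Y$. Then

$$\Phi'(s)u=\Big(\mu_k\big(p_s\,(u-{\textstyle\int}up_s)\big)\Big)_k .$$

Both $\Phi$ and $\Phi'$ are Lipschitz on bounded sets, uniformly in the knots.

Define $s^x\in X$ by $p_{s^x}=Q_{\mathcal S}f(\cdot\mid x)$. For $u\in X$ and any constant $b$, we have $\|u\|_\infty\le2\|u-b\|_\infty$. So Lemma 6 gives

$$\|s^x\|_\infty\le C,\qquad\|\Phi'(s^x)^{-1}\|\le C.$$

Give $X^J$ and $Y^J$ the maximum norm. For $\beta\in X^J$, set

$$\beta(x)=\sum_lH_l(x)\beta_l,\qquad F_j(\beta)=\sum_i\omega_{ji}\Phi(\beta(x_i)),\qquad\omega_{ji}=\frac{H_j(x_i)}{\sum_{i'}H_j(x_{i'})}.$$

By (6), equations (16) take the form $F(\beta)=z$, where $z_j=\sum_i\omega_{ji}\Phi(s^{x_i})$.

Choose $\xi_j$ with $H_j(\xi_j)>0$, and put $\beta^0_j=s^{\xi_j}$. By (2) and (5), $\|\beta_j^0-s^x\|_\infty\le C\eta$ whenever $H_j(x)>0$. Hence

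$$\|\beta^0(x)-s^x\|_\infty\le C\eta\ \text{ for all }x,\qquad\|F(\beta^0)-z\|\le C\eta.$$

Define $(Tv)_j=\Phi'(\beta^0_j)\sum_lG_{jl}v_l$. Then $\|T^{-1}\|\le CM_2$. Since

$$\sum_lG_{jl}v_l=\sum_i\omega_{ji}v(x_i),\tag{21}$$

we have $\|F'(\beta)-T\|\le C(r+\eta)$ whenever $\|\beta-\beta^0\|\le r\le1$. Fix a small $r$, and then take $\eta$ sufficiently small. Lemma 1 applies and places the solution $\beta^*$ of $F(\beta)=z$ in this ball. In particular, $\|\log Q_{\mathcal T}f\|_\infty\le C$.

Let $\bar t\in\mathcal T$ be a best approximation to $\log f$, and define $\bar\beta\in X^J$ by $\bar\beta(x)=\bar t(x,\cdot)-\int\bar t(x,y)\,dy$. Since $\delta_{\mathcal S}(f(\cdot\mid x))\le\delta$, Theorem 1 gives $\|\bar\beta(x)-s^x\|_\infty\le C\delta$. By (21) and the bound on $G^{-1}$,

$$\|\bar\beta-\beta^0\|\le C(\delta+\eta).$$

After decreasing $\eta$ if necessary, there is a $\delta_0>0$ such that $\bar\beta$ lies in the same ball whenever $\delta\le\delta_0$. In that case Lemma 1 gives

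$$\|\beta^*-\bar\beta\|\le C\|z-F(\bar\beta)\|\le C\delta,$$

which implies (3). If $\delta>\delta_0$, then (3) follows from the bounds on $\log f$ and $\log Q_{\mathcal T}f$. ∎
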